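# Clique partitioning of chordal graphs and other divisible systems with value-polymatroidal costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the problem [PCliqW], the vertices of a graph must be partitioned into cliques of minimum total cost. Gijswijt, Jost and Queyranne solved it in polynomial time for interval graphs and "value-polymatroidal" costs, and showed that it is strongly NP-hard for split graphs. We prove that for these costs, given by an oracle, it has a polynomial time approximation scheme (PTAS) on all chordal graphs.

This is a case of a general theorem. Local search is a PTAS for every sum of a fixed number of value-polymatroidal functions, provided that the cliques satisfy a separator condition and that linear costs can be minimized in polynomial time over any fixed number of cliques. The theorem also applies to pseudo-disks grouped by a common point, and to unit disk graphs given with coordinates. Under the same hypotheses, the minimum entropy of a partition can be approximated within any fixed additive error. The proof uses a structural result: for fixed $\varepsilon$, every value-polymatroidal function is within a factor $1+\varepsilon$ of a minimum of polynomially many affine functions.

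Finally, we classify the problem for connected subgraphs of a host graph, grouped by a common node, when the host ranges over a minor-closed class. It is polynomial if the class excludes a star, and strongly NP-hard otherwise. It has a PTAS if the class excludes a planar graph, and otherwise no constant factor approximation unless P = NP.

**Keywords:** Partition into cliques; Chordal graphs; Submodular functions; Approximation schemes; Local search; Separators; Max-coloring; Chromatic entropy; Batch scheduling.

## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices, and let $f:2^V\to\mathbb R_+$ be a cost function with $f(\emptyset)=0$. We want to partition $V$ into cliques, also called ***batches***, at the least total cost.

It is useful to allow a more general notion of clique. A ***clique system*** is a family $\mathcal C$ of subsets of $V$, called cliques, that contains the singletons and is closed under taking subsets. Besides the cliques of a graph, the main example arises when each vertex $v$ is represented by a non-empty set $\phi(v)$ of points. The ***Helly cliques*** are then the subsets of the sets $V_x:=\{v: x\in\phi(v)\}$.

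We write $c(S):=\sum_{v\in S}c_v$ for a vector $c$, and $f(\mathcal Q):=\sum_{K\in\mathcal Q}f(K)$ for a family $\mathcal Q$. The optimum is

$$\overline\chi(\mathcal C,f):=\min\{f(\mathcal Q):\ \mathcal Q\subseteq \mathcal C\text{ is a partition of }V\}.\tag{1}$$

**[PCliqW] Partition into cliques with weights**
**INPUT:** A clique system $\mathcal C$, described by a graph or a representation, and a value oracle for $f$.
**OUTPUT:** A partition attaining (1).

Oracle calls and arithmetic operations (including logarithms, in the case of entropy) count as single steps.

Gijswijt, Jost and Queyranne [17] introduced value-polymatroidal costs as a common framework for max-coloring, probabilistic coloring, chromatic entropy and the dual of the Greene–Kleitman problem. They proved that with these costs, [PCliqW] is

- solvable in time $O(n^3)$ for interval graphs and for Helly cliques of circular arcs,
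- strongly NP-hard for split graphs.

They also raised the question of how far beyond interval graphs the structure of these costs can be exploited. Their hardness result leaves little room for exact algorithms. We show that approximation schemes reach much further.

Call a class of clique systems *divisible* if every family of cliques can be split into groups of bounded size that are separated by few additional cliques. Conditions of this kind underlie the analysis of local search for unit costs [7, 21]. Our main result, Theorem 5.1, is that divisibility yields a PTAS for every value-polymatroidal cost, and even for sums of a fixed number of them. The only other hypothesis concerns linear costs, and it holds whenever the maximal cliques can be listed in polynomial time.

In particular, [PCliqW] with these costs has a PTAS on chordal graphs, which include both interval and split graphs. The best earlier guarantees that we know of for this class are those for all perfect graphs: a factor $e$ for max-batch costs [13], a constant factor for concave costs [15], and an error of $\log_2e$ bits for entropy [6]. They become $1+\varepsilon$, $1+\varepsilon$ and $\varepsilon$.

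In section 2, we prove the properties of value-polymatroidal functions that we need. In section 3, we review examples and earlier work. In section 4, we define divisibility and derive a weighted form of it. In section 5, we prove the main theorem. In section 6, we give a faster scheme for chordal graphs and classify the minor-closed classes of host graphs. In section 7, we treat geometric systems.

## 2 Value-polymatroidal set functions

For $S\subseteq V$ and $v\in V$, whether or not $v\in S$, let $m_v(S):=f(S+v)-f(S-v)$. The function $f$ is ***value-polymatroidal*** [17] if $f(\emptyset)=0$, $f$ is non-decreasing, and for all $S$, $T$ and $v$,

$$f(S-v)\ge f(T-v)\ \Longrightarrow\ m_v(S)\le m_v(T).\tag{2}$$

A ***$d$-fold cost*** is a sum of $d$ value-polymatroidal functions, each given by its own oracle. Such a cost is submodular. Hence it is subadditive and satisfies

$$f(K\setminus X)\le f(K)-\sum_{v\in X}m_v(K)\qquad\text{for all }X\subseteq K.\tag{3}$$

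The following is an ordered form of Proposition 2.2 of [17].

**Proposition 2.1** *If $f$ is value-polymatroidal, there is an optimal partition $O_1,\dots,O_m$ with $f(O_1)\ge\dots\ge f(O_m)$ in which each $O_i$ is maximal among the cliques contained in $O_i\cup\dots\cup O_m$.*

**Proof** Among all batches of all optimal partitions, choose $O_1$ of largest cost and, subject to this, of largest size. Suppose that $O_1+v$ is a clique, where $v$ lies in another batch. By (2), moving $v$ to $O_1$ does not increase the total cost, which contradicts the choice of $O_1$. So $O_1$ is maximal.

Apply induction to $V\setminus O_1$. The resulting batches form an optimal partition together with $O_1$, so none of them costs more than $O_1$. □

The next lemma bounds the cost of a batch assembled from pieces of many cheap batches.

**Lemma 2.2** *Let $f$ be a $d$-fold cost, $Z\subseteq V$ and $\tau\ge0$. Suppose that each $v\in Z$ belongs to a set $K_v$ with $f(K_v)\le\tau$. Then*

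$$f(Z)\le 2d\tau+\sum_{v\in Z}m_v(K_v).\tag{4}$$

**Proof** Each summand of $f$ satisfies the hypothesis, so we may assume $d=1$. Build $Z$ one vertex at a time. If its cost never exceeds $\tau$, we are done. When it first does, it is at most $2\tau$, because $f(\{v\})\le f(K_v)\le\tau$. Every later vertex $v$ is added to a set of cost greater than $f(K_v-v)$. By (2), it contributes at most $m_v(K_v)$. □

A concave function of one variable is well approximated by a few of its tangents, a fact often used in optimization [20]. We now prove an analogue that requires only the exchange property (2).

**Theorem 2.3** *Let $f$ be a $d$-fold cost and $0<\delta\le1$. In time $n^{O(d/\delta^2)}$ one can compute a list $\mathcal L$ of vectors in $\mathbb R^V$ such that for every $S\subseteq V$, some $c\in\mathcal L$ satisfies*

$$f(X)-c(X)\le f(S)-c(S)+\delta f(S)\qquad\text{for all }X\subseteq V.\tag{5}$$

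In particular, the minimum of the affine functions $S\mapsto c(S)+\max_X(f(X)-c(X))$, over $c\in\mathcal L$, lies between $f$ and $(1+\delta)f$.

**Proof** We may assume $d=1$, since for a sum we can add one vector from each of the $d$ lists. Let $q:=\lceil2/\delta\rceil$ and $M:=4q(q+1)$.

For every set $S_0$ of at most $M$ vertices, sort the other vertices by non-decreasing $m_v(S_0)$. The *chain* of $S_0$ consists of the sets obtained by adding an initial segment of this order to $S_0$. For every two members $C\subseteq A$ of the chain, put in $\mathcal L$ the vector

$$c_v:=\begin{cases}0&\text{if }v\in S_0,\\ m_v(C)&\text{if }v\in A\setminus S_0,\\ f(\{v\})&\text{if }v\notin A.\end{cases}$$

Also put in $\mathcal L$ the vector that is $0$ on $A$ and $f(\{v\})$ elsewhere.

Now fix $S$, and let $\tau:=f(S)$ and $\eta:=\tau/M$. Starting from the empty set, add to $S_0$ vertices of $S$ that raise its cost by more than $\eta$, as long as there are any. Then $|S_0|\le M$. The set $A:=S_0\cup\{v\notin S_0: m_v(S_0)\le\eta\}$ belongs to the chain and contains $S$. By submodularity,

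$$m_v(Y)\le\eta\qquad\text{for all }Y\supseteq S_0\text{ and }v\in A\setminus S_0.\tag{6}$$

For the vectors associated with $S_0$ and $A$, replacing $X$ by $S_0\cup(X\cap A)$ does not decrease $f(X)-c(X)$. It therefore suffices to prove (5) for $S_0\subseteq X\subseteq A$. If $f(A)\le(1+\delta)\tau$, which includes the case $\tau=0$, the vector vanishing on $A$ will do.

Otherwise, let $t_j:=\tau+4j\eta$ for $1\le j\le q+1$. Note that $t_{q+1}=\tau+\tau/q<f(A)$. Let $C_j$ be the first member of the chain of cost at least $t_j$, and let $c^j$ be the vector defined by $C_j\subseteq A$. By (6), we have $|f(C_j-v)-t_j|\le\eta$ for $v\in A\setminus S_0$. For these $v$ and every set $Y$, property (2) gives

$$m_v(Y)\le c^j_v\ \text{ if }f(Y-v)\ge t_j+\eta,\qquad m_v(Y)\ge c^j_v\ \text{ if }f(Y-v)\le t_j-\eta.\tag{7}$$

It follows that $c^1\ge c^2\ge\dots\ge c^{q+1}\ge0$ and, using (3), that $c^1(S)\le\sum_{v\in S}m_v(S)\le\tau$. Choose $j\le q$ with $c^j(S)-c^{j+1}(S)\le\tau/q$. Write $c:=c^j$, $c':=c^{j+1}$ and $t:=t_j+2\eta$.

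We transform $Y:=S$ into $X$ by inserting the vertices of $X\setminus S$ and deleting those of $S\setminus X$, one at a time. When both operations are available, we insert if $f(Y)<t$ and delete otherwise. We claim that throughout,

$$f(Y)\le t+c(Y\setminus S)-c'(S\setminus Y).\tag{8}$$

This holds initially. There are three kinds of steps.

- *A deletion.* As long as a deletion remains to be done, the rule and (6) ensure that $f(Y)\le t+\eta=t_{j+1}-\eta$. By (7), deleting $v$ saves at least $c'_v$.
- *An insertion with $f(Y)\ge t-\eta$.* By (7), inserting $v$ costs at most $c_v$.
- *An insertion with $f(Y)<t-\eta$.* No deletion has occurred yet. Indeed, the last one would have started from a cost of at least $t$ and left a cost of at least $t-\eta$. After the insertion $f(Y)<t$, so (8) holds.

This proves the claim. For $Y=X$, it yields

$$f(X)-c(X)\le t-c(S)+(c-c')(S\setminus X)\le\tau-c(S)+2\tau/q,$$

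which implies (5). □

## 3 Examples of costs

The following problems are usually stated as coloring problems in the complementary graph. Our results on chordal graphs thus concern colorings of co-chordal graphs.

**Maximum** For $p:V\to\mathbb R_+$, the ***max-batch*** cost $f(U):=\max_{u\in U}p_u$ is value-polymatroidal [17]. Unit costs are a special case. The corresponding problem, max-coloring, has an $e$-approximation in perfect graphs [13]. In split graphs it is strongly NP-hard and has a PTAS [26]. Nonner [22] gave a PTAS for max-coloring interval graphs, which is [PCliqW] in their complements.

**Concave functions of a weight** Let $p\ge0$ and let $\psi$ be concave and non-decreasing with $\psi(0)=0$. Then $f(U):=\psi(p(U))$ is value-polymatroidal. Examples are the size-defined concave costs of [17] and, with $\psi(x)=1-e^{-x}$, probabilistic coloring, which is strongly NP-hard in split graphs [9]. Fukunaga, Halldórsson and Nagamochi [15] obtained a constant factor for concave costs in perfect graphs. Correa and Megow [8] obtained constant factors for a variant of [PCliqW] in which batches have bounded size.

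**Entropy** Let $p$ be a positive probability distribution on $V$. The ***entropy*** of a partition $\mathcal Q$ is $-\sum_{K\in\mathcal Q}p(K)\ln p(K)$. It equals $f(\mathcal Q)-1$ for the concave cost with $\psi(x)=x-x\ln x$ on $[0,1]$. For explicitly given set systems, the greedy algorithm has additive error $1$, that is, $\log_2e$ bits. No smaller constant is possible unless P = NP [5]. The greedy guarantee carries over to perfect graphs [6].

**Sums** A batch may cost its longest processing time plus a concave function of its volume. This is a 2-fold cost. For such costs an optimal partition need not contain a maximal clique, so the dynamic program of [17] does not apply, even in interval graphs. For instance, delete the edge $14$ from the complete graph on $\{1,2,3,4\}$, and let $f(U)$ count how many of the sets $\{1,2\}$ and $\{3,4\}$ meet $U$.

The number of summands must be bounded in our results. The joint replenishment problem with deadlines is [PCliqW] in an interval graph with a sum of arbitrarily many max-batch costs, and it is APX-hard [2]. For arbitrary polymatroid costs in interval graphs, Bosman and Olver [3] gave an $O(\log\log n)$-approximation.

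## 4 Divisible clique systems

In this section, a *family* is a finite family of non-empty cliques, in which repeated members are regarded as distinct. Let $R$ be a subfamily of a family $\mathcal K$. A ***fence*** for $R$ is a family that covers every vertex lying both in a member of $R$ and in a member of $\mathcal K\setminus R$.

A class of clique systems is ***divisible*** if for every $\beta>0$ there is an integer $r(\beta)$ with the following property. In every system of the class, every family $\mathcal K$ can be partitioned into groups of at most $r(\beta)$ members, with fences whose sizes add up to at most $\beta|\mathcal K|$. Since a group is a fence for itself, we may assume that each fence has at most $r(\beta)$ members.

Separators give such partitions by the recursion of Frederickson [14].

**Lemma 4.1** *Let $a>0$ and $\gamma<1$ be constants. Suppose that in a class of clique systems, every family of $m\ge2$ cliques can be split into two subfamilies, each with at most $2m/3$ members, whose common vertices are covered by at most $am^\gamma$ cliques. Then the class is divisible.*

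**Proof** Take $r$ large enough that $am^{\gamma-1}\le1/12$ for $m>r$. Start from $\mathcal K$, whose members we call *original*. As long as some current family $\mathcal F$ has $m>r$ members, split it into $\mathcal F_1$ and $\mathcal F_2$, and add to each a new copy of the covering family $B$. Both new families have at most $3m/4$ members.

In every current family, the added members form a fence for the original members, relative to $\mathcal K$. To see that a split preserves this, let $v$ lie in an original member of $\mathcal F_1$ and in an original clique outside $\mathcal F_1$. If $v$ lies in a member of $\mathcal F_2$, then $B$ covers it. Otherwise the second clique is outside $\mathcal F$. Then $v$ lies in an added member of $\mathcal F$, which must belong to $\mathcal F_1$.

A split multiplies the number of members by at most $1+2am^{\gamma-1}$. Along any branch of the recursion, read backwards, the families that are split have more than $r$, $(4/3)r$, $(4/3)^2r,\dots$ members. The final families therefore have total size at most $|\mathcal K|\exp(O(r^{\gamma-1}))$. For large $r$ this is at most $(1+\beta)|\mathcal K|$. □

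**Proposition 4.2** *Systems of Helly cliques form a divisible class under either of the following conditions:*

- *i) the sets $\phi(v)$ are connected in a graph $H$ of treewidth at most $w$, where $w$ is fixed;*
- *ii) for every finite set $X$ of points, there is a planar graph $H$ on $X$ in which every non-empty set $\phi(v)\cap X$ is connected.*

**Proof** Given $m\ge2$ cliques, place each clique $K$ at a point $x$ with $K\subseteq V_x$. In case ii), let $X$ be the set of these points. There is a set $B$ of nodes such that each component of $H-B$ carries at most $2m/3$ cliques. In case i), $B$ is a suitable bag of a tree decomposition. In case ii), the weighted planar separator theorem [19] gives $|B|=O(\sqrt m)$.

Form one block from the cliques in each component, and a singleton block from each clique placed in $B$. If $v$ lies in cliques of two different blocks, then $\phi(v)$ meets $B$. So the cliques $V_x$ with $x\in B$ cover all such vertices.

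Now take blocks in order of decreasing size until at least $m/3$ cliques have been taken. This gives the split required by Lemma 4.1. □

The batches of a partition may have very different costs, so a fence with few members need not be cheap. The next lemma overcomes this by applying the shifting technique [18] to the scale of costs. We give each clique $K$ of a family a ***height*** $h(K)\ge0$.

**Lemma 4.3** *For every divisible class and every $\beta>0$, there is an integer $k$ such that the following holds. Every family $\mathcal K$ with heights can be partitioned into groups $R$ of at most $k$ members, each equipped with a family $B_R$ of at most $2k$ cliques with heights, so that:*

- *i) $\sum_R h(B_R)\le\beta\,h(\mathcal K)$;*
- *ii) if $v\in K\cap K'$ with $K\in R$ and $K'\in\mathcal K\setminus R$, then $v$ lies in a member of $B_R$ of height at least $\min\{h(K),h(K')\}$.*

**Proof** A member of height $0$ forms a group $R$ by itself, with $B_R:=R$. For the other members, let $s:=\lceil10/\beta\rceil$ and $k:=r(2^{-s})$.

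For a shift $\sigma\in\{0,\dots,s-1\}$, consider the thresholds $\theta_i:=2^{\sigma+is}$, $i\in\mathbb Z$. Let $\theta(K)$ be the largest threshold not exceeding $h(K)$. As $\sigma$ varies, the values of $\theta(K)$ are distinct powers of two, so their sum is at most $2h(K)$. We can thus fix $\sigma$ with $\Theta:=\sum_K\theta(K)\le2h(\mathcal K)/s$.

Let $\mathcal K_i$ consist of the members of height at least $\theta_i$. Summing a geometric series for each member gives $\sum_i\theta_i|\mathcal K_i|\le2\Theta$.

For each $i$ with $\mathcal K_i\ne\mathcal K_{i+1}$, apply divisibility to $\mathcal K_i$ with parameter $2^{-s}$. Each resulting group $R'$, with fence $B'$, gives the group $R:=R'\setminus\mathcal K_{i+1}$, unless this is empty. Let $B_R$ consist of the members of $R$ with height $\theta_i$, and the members of $R'\setminus R$ and of $B'$ with height $\theta_{i+1}$. The total height is at most

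$$\Theta+\sum_i\theta_{i+1}|\mathcal K_{i+1}|+\sum_i\theta_{i+1}2^{-s}|\mathcal K_i|\le5\Theta\le\beta\,h(\mathcal K).$$

For ii), if $h(K')<\theta_i$ we use the copy of $K$ in $B_R$. Otherwise $K'$ belongs to $R'\setminus R$ or to $\mathcal K_i\setminus R'$. In both cases $v$ is covered at height $\theta_{i+1}>h(K)$. □

## 5 Partition into cliques in divisible systems

The algorithm accesses the clique system through the following problem.

**[LinCliq] A few cliques with linear costs**
**INPUT:** A clique system, vectors $a^1,\dots,a^\ell\in\mathbb R^V$, and a set $D$ that is a union of at most $\ell$ cliques.
**OUTPUT:** Disjoint, possibly empty cliques $X_1,\dots,X_\ell$ that cover $D$ and minimize $\sum_ia^i(X_i)$.

For fixed $\ell$, this is polynomial if the maximal cliques can be listed in polynomial time. We try all $\ell$-tuples of maximal cliques to contain the $X_i$. Each vertex then takes its cheapest option independently, where a vertex outside $D$ may also stay uncovered at cost $0$.

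**Theorem 5.1** *Consider a divisible class of clique systems in which [LinCliq] is solvable in polynomial time for every fixed $\ell$. For every fixed $d$ and $\varepsilon>0$, there is a polynomial time algorithm that, given a system $\mathcal C$ of the class and a $d$-fold cost $f$, finds a partition into cliques of cost at most $(1+\varepsilon)\overline\chi(\mathcal C,f)$.*

**Proof** Assume $\varepsilon\le1$. Let $\beta:=\varepsilon/(32d)$ and $\delta:=\varepsilon/24$. Take $k$ from Lemma 4.3 and let $\ell:=3k$.

Let $\mathcal Q$ be the current partition and $\mathcal O$ an optimal one. Write $Q_v$ and $O_v$ for their batches containing $v$, and let $\pi_v:=m_v(Q_v)$ and $\omega_v:=m_v(O_v)$.

A ***move*** $\mu$ consists of a set $\mathcal D$ of at most $k$ batches of $\mathcal Q$, with union $D$, and of disjoint, possibly empty cliques $Y_1,\dots,Y_\ell$ whose union $Y$ contains $D$. The move dissolves the batches of $\mathcal D$, removes the vertices of $Y$ from all other batches, and adds the $Y_i$ as new batches. Thus it may take vertices from arbitrarily many batches. By (3), the change in cost is at most

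$$\Delta(\mu):=\sum_if(Y_i)-f(\mathcal D)-\pi(Y\setminus D).\tag{9}$$

**Lemma 5.2** *One can compute in polynomial time a list of moves, called candidates, such that for every move $\mu$ as above, some candidate $\mu'$ satisfies $\Delta(\mu')\le\Delta(\mu)+\delta\sum_if(Y_i)$.*

**Proof** Let $\mathcal L$ be the list of Theorem 2.3. For every $\mathcal D$ and all $c^1,\dots,c^\ell\in\mathcal L$, solve [LinCliq] with $a^i_v:=c^i_v$ for $v\in D$ and $a^i_v:=c^i_v-\pi_v$ for $v\notin D$. The solution $X_1,\dots,X_\ell$, together with $\mathcal D$, is a candidate.

Given $\mu$, take the same $\mathcal D$ and let $c^i$ satisfy (5) for $S=Y_i$. The corresponding candidate $\mu'$ satisfies

$$\begin{aligned}\Delta(\mu')+f(\mathcal D)&=\sum_i\big(f(X_i)-c^i(X_i)\big)+\sum_ia^i(X_i)\\&\le\sum_i\big((1+\delta)f(Y_i)-c^i(Y_i)\big)+\sum_ia^i(Y_i)\\&=\Delta(\mu)+f(\mathcal D)+\delta\sum_if(Y_i).\qquad\square\end{aligned}$$

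**Lemma 5.3** *There are at most $2n$ moves whose values $\Delta$ add up to at most $f(\mathcal O)-f(\mathcal Q)+4d\beta f(\mathcal Q)$, and whose new batches cost at most $3f(\mathcal Q)$ altogether.*

**Proof** Apply Lemma 4.3 to the disjoint union $\mathcal K$ of $\mathcal Q$ and $\mathcal O$, with heights $h(K):=f(K)$. There are at most $2n$ groups. Call a vertex $v$ *cut* if $Q_v$ and $O_v$ lie in different groups. Let $U$ be the set of cut vertices with $h(Q_v)\le h(O_v)$, and let $W$ be the set of the other cut vertices.

Each group $R$ defines a move $\mu_R$ with $\mathcal D:=\mathcal Q\cap R$. Assign every cut vertex $v\in D$ to one member of $B_R$ that contains it and has height at least $\min\{h(Q_v),h(O_v)\}$. Let $Z_{R,B}$ be the set of vertices assigned to $B\in B_R$. The new batches are

$$O\setminus W\quad(O\in\mathcal O\cap R)\qquad\text{and}\qquad Z_{R,B}\quad(B\in B_R).$$

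These are at most $3k$ cliques. They are disjoint, because a cut vertex $v\in D$ has $O_v\notin R$. They cover $D$, because any other vertex $v\in D$ has $O_v\in R$ and $v\notin W$.

We now sum over all groups. By (3), the batches of the first kind cost at most $f(\mathcal O)-\omega(W)$. To $Z_{R,B}$ we apply Lemma 2.2 with $\tau=h(B)$, taking $K_v=Q_v$ for $v\in U$ and $K_v=O_v$ for $v\in W$. Each cut vertex lies in exactly one set $Z_{R,B}$. So the batches of the second kind cost at most $2d\beta h(\mathcal K)+\pi(U)+\omega(W)$. The total cost of the new batches is therefore at most

$$f(\mathcal O)+\pi(U)+2d\beta h(\mathcal K).\tag{10}$$

We have $h(\mathcal K)\le2f(\mathcal Q)$, and $\pi(U)\le f(\mathcal Q)$ by (3). Hence (10) is at most $3f(\mathcal Q)$.

In the move $\mu_R$, the set $Y\setminus D$ consists of the vertices $v\in U$ with $O_v\in R$. So the last terms of (9) add up to $\pi(U)$. Moreover, each batch of $\mathcal Q$ is dissolved in exactly one move. Consequently

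$$\sum_R\Delta(\mu_R)\le f(\mathcal O)-f(\mathcal Q)+2d\beta h(\mathcal K),\tag{11}$$

which proves the lemma. □

The algorithm starts from the partition into singletons, whose cost is at most $nf(\mathcal O)$. In each round it applies a candidate of least $\Delta$, if this value is negative.

Suppose that $f(\mathcal Q)>(1+\varepsilon)f(\mathcal O)$. By the two lemmas, there are at most $2n$ candidates, counted with repetition, whose values add up to at most

$$\Big(-\frac\varepsilon2+4d\beta+3\delta\Big)f(\mathcal Q)=-\frac\varepsilon4f(\mathcal Q).$$

The round therefore multiplies the cost by at most $1-\varepsilon/(8n)$. After $\lceil8n\ln n/\varepsilon\rceil$ rounds, the cost is at most $(1+\varepsilon)f(\mathcal O)$. Theorem 5.1 follows. □

For entropy, a different choice of heights gives an additive guarantee.

**Theorem 5.4** *Under the hypotheses of Theorem 5.1, for every fixed $\varepsilon>0$ one can find in polynomial time a partition into cliques whose entropy exceeds the minimum by at most $\varepsilon$.*

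**Proof** Let $f(K):=\psi(p(K))$ with $\psi(x)=x-x\ln x$. The tangents of $\psi$ give

$$\psi(x)\le t-x\ln t\qquad\text{for all }x\ge0\text{ and }t>0.\tag{12}$$

We repeat the preceding proof with $h(K):=p(K)$ and $\beta=\delta=\varepsilon/8$.

If $v\in K_v$ and $p(K_v)\le\tau$, concavity gives $m_v(K_v)\ge-p_v\ln\tau$. By (12), inequality (4) holds under this hypothesis with $\tau$ in place of $2d\tau$. Since $h(\mathcal K)=2$, the last term of (11) becomes $2\beta$.

Let $\mathcal L$ consist of the vectors $-(\ln t)\,p$, where $t=p_v(1+\delta)^j$ with $v\in V$ and $0\le j\le\lceil\log_{1+\delta}n\rceil$. Add the vector $(f(\{v\}))_v$, which serves for $S=\emptyset$. For $S\ne\emptyset$, one of the values $t$ lies in $[p(S),(1+\delta)p(S)]$. Its vector $c$ satisfies $f(X)-c(X)\le t$ for all $X$, and $f(S)-c(S)\ge p(S)$. So (5) holds with error $\delta p(S)$.

Each vertex lies in at most two new batches of the moves $\mu_R$. Passing from these moves to candidates thus loses at most $2\delta$ in total. While $f(\mathcal Q)>f(\mathcal O)+\varepsilon$, each round therefore gains at least $\varepsilon/(4n)$. As the initial entropy is at most $\ln n$, polynomially many rounds suffice. □

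## 6 Partition into cliques in chordal graphs and over minor-closed hosts

A graph is ***chordal*** if it has no induced cycle of length at least four. Equivalently, it is the intersection graph of subtrees $\phi(v)$ of a tree [16]. Such a tree, with at most $n$ nodes, can be computed in polynomial time, and every clique is a Helly clique. Proposition 4.2 shows that Theorems 5.1 and 5.4 apply.

**Corollary 6.1** *In chordal graphs, [PCliqW] has a PTAS for $d$-fold costs, for every fixed $d$. The minimum entropy of a partition into cliques can be approximated in polynomial time within any fixed additive error.*

For $d=1$, the dynamic program of [17] can be adapted to give a faster scheme. Let the sets $\phi(v)$ be connected in a graph $H$, called the ***host***. For a connected set $A$ of nodes, let $V(A):=\{v:\phi(v)\subseteq A\}$, and let $\partial A$ be the set of neighbors of $A$ outside $A$.

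Let $F(A)$ be the least cost of a partition of $V(A)$ into Helly cliques, so that $F(A)=0$ if $V(A)=\emptyset$. By Proposition 2.1, some optimal partition of a non-empty $V(A)$ has a batch of the form $V(A)\cap V_x$. No remaining batch involves two components of $A-x$. Hence

$$F(A)=\min_{x\in A}\Big\{f(V(A)\cap V_x)+\sum_{A'\text{ component of }A-x}F(A')\Big\}.\tag{13}$$

A tree may have exponentially many connected sets. We keep only those with small boundary, as Berendsohn and Kozma [1] did for search trees on trees. The centroid step below is also theirs. Lemma 2.2 allows us to bound its cost in our setting.

**Theorem 6.2** *For a chordal graph, a value-polymatroidal cost and $0<\varepsilon\le1$, a partition into cliques within a factor $1+\varepsilon$ of the optimum can be computed in time $n^{O(1/\varepsilon)}$.*

**Proof** Let $H$ be a tree, $s:=\lceil2/\varepsilon\rceil$ and $k:=2s+2$. Evaluate (13) only on sets with $|\partial A|\le k$, allowing only those nodes $x$ for which all components satisfy the same bound. There are $n^{O(k)}$ such sets. It remains to exhibit allowed choices of small total cost.

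Take $O_1,\dots,O_m$ from Proposition 2.1, and nodes $x_i$ with $O_i\subseteq V_{x_i}$. By maximality, $V_{x_i}\subseteq O_1\cup\dots\cup O_i$. If $V(A)\ne\emptyset$, let $i(A)$ be the least index with $x_i\in A$, and let $\tau(A):=f(O_{i(A)})$. Otherwise let $\tau(A):=0$. Every vertex of $V(A)$ belongs to some $O_j$ with $j\ge i(A)$, and hence to a batch of cost at most $\tau(A)$.

Starting from the whole tree, treat each current set $A$ with $V(A)\ne\emptyset$ as follows.

- *Ordinary step.* If $|\partial A|<k$, choose $x:=x_{i(A)}$. The batch is a subset of $O_{i(A)}$, and each component has at most $k$ outside neighbors.
- *Centroid step.* If $|\partial A|=k$, weight each node of $A$ by its number of neighbors in $\partial A$. The total weight is $k$. Choose a weighted centroid $x$. Each component has weight at most $s+1$, and hence at most $s+2$ outside neighbors.

Let $Z$ be the union of the batches formed in centroid steps, and let $\omega_v:=m_v(O_j)$ for $v\in O_j$. Each index is used in at most one ordinary step. By (3), the ordinary steps cost at most $\sum_if(O_i)-\omega(Z)$. By Lemma 2.2, the centroid steps cost at most $\omega(Z)+2\Sigma$, where $\Sigma$ is the sum of $\tau(A)$ over these steps.

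To bound $\Sigma$, consider the potential $\sum_A\tau(A)\,(|\partial A|-s-2)^+$, summed over the current sets. It is initially zero and never negative. A centroid step lowers it by $s\,\tau(A)$.

In an ordinary step, each component $A'$ has $\tau(A')\le\tau(A)$ and $|\partial A'|=b_{A'}+1$, where $\sum_{A'}b_{A'}\le|\partial A|$. Since

$$\sum_{A'}(b_{A'}-s-1)^+\le(|\partial A|-s-1)^+,$$

the potential rises by at most $\tau(A)$. Hence $s\Sigma\le\sum_if(O_i)$, and the total cost is at most $(1+2/s)\sum_if(O_i)$. □

The hosts treated in [17] are paths, cycles and, for the hardness result, stars. We can now deal with every minor-closed class.

**Theorem 6.3** *Let $\mathcal H$ be a minor-closed class of graphs. Consider [PCliqW] with value-polymatroidal costs, for the Helly cliques of given connected sets in a given host $H\in\mathcal H$.*

- *i) If $\mathcal H$ excludes some star, the problem is solvable in polynomial time.*
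- *ii) If $\mathcal H$ contains all stars but excludes some planar graph, it is strongly NP-hard and has a PTAS.*
- *iii) If $\mathcal H$ contains all planar graphs, it is NP-hard to approximate within any constant factor, even for unit costs.*

**Proof** i) Suppose $K_{1,s}\notin\mathcal H$. Contracting a connected set $A$ shows that $|\partial A|<s$. Since $A$ is a component of $H-\partial A$, there are polynomially many connected sets. Apply (13) in each component of $H$.

ii) Every split graph is an intersection graph of subtrees of a star, with one leaf for each vertex of the stable set. Theorem 6.1 of [17] states that [PCliqW] is strongly NP-hard for split graphs and size-defined value-polymatroidal costs. On the other hand, graphs excluding a fixed planar minor have bounded treewidth [25]. So Proposition 4.2 and Theorem 5.1 give a PTAS.

iii) Minimum hitting set is NP-hard to approximate within any constant factor [10]. Take an instance with $N$ elements, which we call terminals. For each set of the instance, create $2N+1$ hubs, each joined to the terminals in that set. Draw this bipartite graph in the plane with only two edges through each crossing, and turn the crossings into nodes. For a hub $v$, let $\phi(v)$ consist of all nodes on the edges drawn from $v$.

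A hitting set of size $t$ gives a partition of the hubs into at most $t$ Helly cliques. Conversely, a partition into $t\le N$ Helly cliques gives at most $t$ nodes that meet every $\phi(v)$. Those that are not terminals meet at most $2N$ sets $\phi(v)$ in total. So the terminals among them form a hitting set. If $t>N$, take all terminals. □

## 7 Partition into cliques in geometric systems

A family of ***pseudo-disks*** consists of closed Jordan regions in general position whose boundaries cross at most twice per pair. Raman and Ray [24] proved the following for any finite set of points and any finite family of pseudo-disks. There is a planar graph on the points in which the points of each pseudo-disk induce a connected subgraph. There is also a planar graph on the pseudo-disks in which those containing any one of the points induce a connected subgraph. Proposition 4.2 ii) therefore gives the next result, whose unit cost case includes the hitting set scheme of Mustafa and Ray [21] for pseudo-disks.

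**Corollary 7.1** *The conclusions of Theorems 5.1 and 5.4 hold when*

- *i) $V$ is a family of pseudo-disks, each meeting a given finite set $X$, and a clique is a subfamily with a common point in $X$;*
- *ii) $V$ is a set of points covered by a given family of pseudo-disks, and a clique is a set of points contained in one of them.*

For disks or axis-parallel squares of arbitrary sizes, we obtain all Helly cliques by taking for $X$ one point in each cell of the arrangement. For squares, these are all the cliques of the intersection graph.

Our last application may have exponentially many maximal cliques. In a ***unit disk graph***, $V$ is a set of points in the plane, and two points are adjacent if their distance is at most $1$. For unit costs there are approximation schemes [23, 11], based on the fact that the cliques can be chosen with non-overlapping convex hulls [4]. Pirwani and Salavatipour [23] observed that this fails for max-batch costs, for which they obtained a factor $2+\varepsilon$ without using coordinates. We use coordinates, and allow the convex hulls to overlap arbitrarily.

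**Theorem 7.2** *The conclusions of Theorems 5.1 and 5.4 hold for unit disk graphs given with rational coordinates.*

**Proof** We check the two hypotheses.

**Lemma 7.3** *The clique systems of unit disk graphs form a divisible class.*

**Proof** Place each member of a family $\mathcal K$ at one of its points. Intersecting members are then placed at distance at most $2$. Let $L$ be a positive integer and $r$ a positive even integer. By averaging, some translate of the grid of side $L$ has at most $8|\mathcal K|/L$ members placed within distance $2$ of a grid line.

If a grid square carries at most $r$ members, they form a group. Its fence consists of those placed within distance $2$ of a grid line. Otherwise, split the members into groups of size between $r/2$ and $r$. Enlarge the square by $1$ on each side and cut it into $(2L+4)^2$ cells of side $1/2$. These cells define cliques, which form a fence for each of the groups.

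The fences have total size at most $\big(8/L+2(2L+4)^2/r\big)|\mathcal K|$. It remains to choose $L$ and then $r$ large. □

**Lemma 7.4** *In a unit disk graph given with coordinates, [LinCliq] can be solved in time $n^{O(2^\ell)}$.*

**Proof** Let $a^0_v:=0$ for $v\notin D$ and $a^0_v:=1+2\sum_{i\geq1}\sum_u|a^i_u|$ for $v\in D$. For $I\subseteq\{1,\dots,\ell\}$, let $\gamma_v(I):=\min_{i\in I\cup\{0\}}a^i_v$. It suffices to find cliques $K_1,\dots,K_\ell$, not necessarily disjoint, that minimize $\sum_v\gamma_v(\{i:v\in K_i\})$. Enlarging a clique never increases this sum.

By Möbius inversion, write $\gamma_v(I)=\sum_{J\subseteq I}w^J_v$. Up to a constant, the objective is

$$\sum_{J\ne\emptyset}w^J\Big(\bigcap_{i\in J}K_i\Big).\tag{14}$$

*Cliques as polygons.* Let $u_1,\dots,u_{2N}$ represent, in counterclockwise order, the four axis directions and the directions of the non-zero differences of points of $V$, with $u_{t+N}=-u_t$. Let $T_t$ contain one number from each component of $\mathbb R\setminus\{u_t\cdot v:v\in V\}$. A *profile* is a vector $g\in\prod_tT_t$. It defines the bounded, open, possibly empty polygon

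$$P(g):=\{x:\ u_t\cdot x<g_t\text{ for all }t\}.$$

Call $g$ *narrow at* $t\le N$ if the strip defined by the constraints $t$ and $t+N$ contains no two non-adjacent vertices whose difference is parallel to $u_t$. If $g$ is narrow at every $t$, then $V\cap P(g)$ is a clique. Conversely, every non-empty clique $K$ lies in such a polygon: take for $g_t$ the least element of $T_t$ above $\max_{v\in K}u_t\cdot v$.

By (14), we must therefore minimize $\sum_Jw^J(V\cap P(g^J))$ over everywhere narrow profiles $g^1,\dots,g^\ell$. Here $g^J$ is the coordinatewise minimum of the $g^i$ with $i\in J$.

*A local description of $P(g)$.* Let $\Gamma$ be the set of crossing points of the lines $u_t\cdot x=\theta$ with $\theta\in T_t$. It has polynomial size. Let $u_t^\perp$ be $u_t$ rotated counterclockwise by a right angle. A *tour* of $g$ is a sequence $z_0,\dots,z_{2N}=z_0$ in $\Gamma$ with $z_0\ne z_N$, such that for $1\le t\le2N$,

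$$z_t-z_{t-1}\in\mathbb R_+u_t^\perp\qquad\text{and}\qquad u_t\cdot z_t\le g_t,\ \text{ with equality if }z_t\ne z_{t-1}.\tag{15}$$

If $P(g)\ne\emptyset$, a tour exists: let $z_t$ be the corner that is extreme in the directions strictly between $u_t$ and $u_{t+1}$, with indices modulo $2N$. If $P(g)=\emptyset$, then by Helly's theorem three of its half-planes have empty intersection.

Conversely, the edge directions of any tour turn around exactly once. So the tour bounds a convex polygon $\Pi$, possibly a segment, on which $z_t$ maximizes $u_t\cdot x$. The inequalities in (15) show that the interior of $\Pi$ is contained in $P(g)$. The equalities give the reverse inclusion.

We count points by trapezoids, as in [12]. For $w\in\mathbb R^V$, consider the vertices strictly below a segment $zz'$ whose abscissa lies between those of its ends, the left one included and the right one excluded. Let $w[z,z']$ be their total weight, negated if $z'$ is to the right of $z$. No vertex lies on an edge of a tour, by the choice of the $T_t$. Hence every tour of $g$ satisfies

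$$w(V\cap P(g))=\sum_tw[z_{t-1},z_t].\tag{16}$$

*Dynamic program.* For each $J\ne\emptyset$, guess one of the following:

- three half-planes $u_t\cdot x<\theta$, with $\theta\in T_t$, that have empty intersection. We then require $g^J_t\le\theta$ for each of them, and $J$ contributes $0$;
- two distinct points $z^J_0,z^J_N\in\Gamma$, to be completed to a tour of $g^J$.

There are $n^{O(2^\ell)}$ guesses. For each, build a layered graph whose nodes in layer $t\in\{0,\dots,N\}$ specify the pairs $(z^J_t,z^J_{t+N})$ for all $J$ of the second kind.

An arc from layer $t-1$ to layer $t$ specifies $g^i_t$ and $g^i_{t+N}$ for all $i$. It is present if these values are narrow at $t$, and if (15) and the guessed bounds hold at the indices $t$ and $t+N$. Its length is the sum of the corresponding terms of (16), over all $J$ of the second kind, with $w=w^J$.

Paths from $(z^J_0,z^J_N)_J$ in layer $0$ to $(z^J_N,z^J_0)_J$ in layer $N$ correspond exactly to narrow profiles and tours consistent with the guess. Their length is the objective. A shortest path, over all guesses, solves the problem. □

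Together, the two lemmas prove Theorem 7.2. □

## 8 Conclusion and extension

The paper [17] ends with the problem of multi-partition into cliques, in which each vertex $v$ must belong to exactly $b_v$ batches and a clique may be used repeatedly. Our scheme extends to bounded demands.

**Corollary 8.1** *Consider a divisible class in which the maximal cliques can be listed in polynomial time, such as the chordal graphs. For fixed $b$ and $d$, multi-partition with demands $b_v\le b$ and a $d$-fold cost has a PTAS.*

**Proof** Replace each vertex $v$ by $b_v$ numbered copies. Call a set of copies a clique if it projects injectively onto a clique, and give it the cost of its projection. Partitions of the copies then correspond to multi-partitions.

The new systems form a divisible class. Indeed, we can divide the projections, and replace each member of a fence by at most $b$ cliques, the $j$-th of which contains the $j$-th copies of its vertices. To solve [LinCliq], try all $\ell$-tuples of maximal cliques of the original system and, separately for each vertex, all assignments of its copies.

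The proof of Theorem 5.1 uses monotonicity, (3), (4) and (5) only for cliques. On cliques these properties are inherited from the projections, if each copy of $v$ receives the coordinate $c_v$. So the proof applies unchanged. □

Several questions remain. Corollary 8.1 does not cover unbounded demands, and our results give no min-max formula. The schemes of section 5 are also slow: the exponent of the running time is $2^{O(d/\varepsilon)}$ for Corollaries 6.1 and 7.1, and doubly exponential for Theorem 7.2. We do not know whether Theorem 6.2 can be improved so that the exponent is independent of $\varepsilon$. Nor do we know whether [PCliqW] with 2-fold costs can be solved exactly in polynomial time in interval graphs.
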